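# Transport of Unknown Densities by Stochastic Feedback: Sharp Horizons for Analytic and Smooth Discrete-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elamvazhuthi, Grover and Berman showed that stochastic feedback transports one compactly supported measure to another in $n$ steps whenever every target state is reachable in $n$ steps from every initial state. Their feedback depends on the initial measure. This paper determines the worst-case time needed to remove that dependence, for absolutely continuous measures and memoryless Borel feedback. For an analytic system on a connected manifold, whose input set is a box or a compact connected analytic manifold, the dependence can be removed at every horizon with at most one exception. An explicit system on a torus shows that the exception occurs. Consequently, if any two states of a compact invariant set can be joined in exactly $N\ge2$ steps, the worst-case horizon for such systems is $N+1$. For $C^\infty$ systems we prove that it is $2N$. In both classes, if the dimension may be large, the total variation error at every shorter horizon can be arbitrarily close to one.

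## I. INTRODUCTION

We consider the problem of steering a population of agents to a prescribed distribution when its initial distribution is unknown. Each agent observes its own state and the time, and all agents use the same randomized control law. This is the situation of a robotic swarm that has no memory or communication and is programmed before its deployment is known.

For a known initial measure, [1] showed that point-to-point reachability suffices for exact transport over a discrete-time nonlinear system. Later work developed dynamic programming [2], duality [3] and entropic formulations [4], also for a given initial measure. The stochastic feedback laws of [5] stabilize a target measure asymptotically. It is natural to expect the finite-time theorem of [1] to hold with a feedback that ignores the initial measure, since its hypothesis lets an agent with memory draw a destination and travel there. The dependence enters only when this strategy is converted into a memoryless one.

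The closest results on this question concern finite graphs. Gathering all mass at one vertex and redistributing it takes at most twice the diameter [6], [7, Theorem D]. There is a graph of diameter two on which two steps do not suffice [8], whereas with memory the diameter plus one always suffices [9]. To our knowledge, the optimal horizon has not been determined for nonlinear systems on manifolds.

We determine it for absolutely continuous initial and target measures. First, we show that for analytic systems with connected state and input manifolds, the theorem of [1] holds with a single feedback for all initial densities, except possibly at the first horizon at which reachable sets have positive volume (Theorem IV.3). Next, we show that the improvement can fail almost completely at that horizon (Theorem V.2). Finally, we construct a $C^\infty$ system that is controllable in $N$ steps and for which it fails almost completely at every horizon below $2N$ (Theorem VI.4).

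The positive result stores a message in distant digits of the state. Signalling of this kind is an old idea in decentralized control [10], and is related to one-to-one measurable selections [11]. Our rank argument is in the tradition of discrete-time accessibility theory [12].

## II. NOTATION AND TERMINOLOGY

The state space $X$ is a connected manifold of dimension $d\ge1$, and the input set $U$ is a compact metric space. *Null* and *absolutely continuous* refer to Lebesgue measure in charts. We write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$, which is at most $1$ for probability measures. A *stochastic feedback law* is a Borel probability kernel $K(x,du)$ from $X$ to $U$.

We will use Sard's theorem and the following standard facts.

- **(F1)** On a connected analytic manifold, a total or partial derivative of an analytic map attains its largest rank on an open set of full measure.
- **(F2)** An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse [13, §15].
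- **(F3)** A compact subset of a product of metric spaces has a Borel section over its projection [13, §18].
- **(F4)** Let $\nu(d\alpha)$ be a probability measure and $b(\alpha,d\beta)$ a probability kernel on manifolds. Let $g(\alpha)$ and $h(\alpha,\beta)$ be the densities of their absolutely continuous parts. Then $h$ can be chosen jointly Borel, and the absolutely continuous part of $\nu(d\alpha)b(\alpha,d\beta)$ has density $gh$.

## III. PROBLEM FORMULATION

Consider the system
$$x_{t+1}=T(x_t,u_t),\qquad t=0,1,\dots,\tag{1}$$
where $T:X\times U\to X$ is continuous. For $\mathbf u=(u_0,u_1,\dots)$, let $E_n(x,\mathbf u)$ be the state at time $n$ when $x_0=x$. The reachable set is $R_n^x=E_n(x,U^n)$. Feedback laws $K=(K_0,\dots,K_{n-1})$ generate the inputs by $u_t\sim K_t(x_t,\cdot)$, and $\mu_t$ denotes the law of $x_t$. The result to be improved is the following.

**Theorem III.1** ([1, Section IV]). *Let $\mu_0,\mu^f$ be compactly supported probability measures with $\operatorname{supp}\mu^f\subseteq R_n^x$ for all $x\in\operatorname{supp}\mu_0$. Then some stochastic feedback laws give $\mu_n=\mu^f$.*

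**Problem III.2 (Universal transport).** *Given a compact set $Q\subseteq X$ of positive measure, a target $\mu^f$ and a horizon $n$, find $K$ such that $\mu_n=\mu^f$ for every absolutely continuous $\mu_0$ supported in $Q$.*

Let $e(K)$ be the supremum of $\|\mu_n-\mu^f\|$ over these initial measures, and let $P(x,\cdot)$ be the law of $x_n$ given $x_0=x$. Total variation can be computed on a countable algebra of sets, so
$$e(K)=\operatorname*{ess\,sup}_{x\in Q}\|P(x,\cdot)-\mu^f\|.$$
In particular, if $x_0$ has an absolutely continuous law $\lambda$ on $Q$, then
$$e(K)\ge\|\operatorname{law}(x_0,x_n)-\lambda\otimes\mu^f\|.\tag{2}$$

We call a compact set $Q$ *$N$-controllable* if $T(Q\times U)\subseteq Q$ and $R_N^x=Q$ for all $x\in Q$. Then $R_n^x=Q$ for all $n\ge N$, so Theorem III.1 applies at each of these horizons. The gathering argument of [6], [7] gives a first upper bound.

**Proposition III.3.** *If $Q$ is $N$-controllable and $\mu^f$ is supported in $Q$, then some feedback laws give $\mu_{2N}=\mu^f$ for every $\mu_0$ supported in $Q$.*

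*Proof.* Fix $z\in Q$ and let $G_i=\{x\in Q:z\in R_i^x\}$. These sets are compact, with $G_0=\{z\}$ and $G_N=Q$. By (F3), a Borel feedback maps $G_i$ into $G_{i-1}$. Thus $N$ steps bring every initial measure to $\delta_z$. Apply Theorem III.1 to $\delta_z$ for the remaining steps. ∎

## IV. CONTROLLABILITY ANALYSIS FOR ANALYTIC SYSTEMS

In this section we make the following assumption.

**(A)** *$X$ is a connected real-analytic submanifold of some $\mathbb R^L$, $U$ is a box or a compact connected real-analytic manifold, and $T$ is real-analytic.*

A box is the image of a torus under an analytic map, and feedback laws can be pushed forward by that map. We may therefore take $U$ to have no boundary. No invertibility of $T(\cdot,u)$ is required.

Let $r_k$ be the largest rank of $D_{\mathbf u}E_k$ on $X\times U^k$, with $r_0=0$, and let
$$n_*=\min\{k:r_k=d\}.$$
If some $R_n^x$ carries an absolutely continuous probability measure, then $n\ge n_*$ by Sard's theorem. We thus assume that $n_*$ is finite.

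The first lemma shows that one spare step allows every intermediate state to move while both endpoints stay fixed.

**Lemma IV.1.** *We have $n_*\le d$. If $n>n_*$, there is a point of $X\times U^n$ at which $D_{\mathbf u}E_n$ has rank $d$ and*
$$\ker D_{\mathbf u}E_n\not\subseteq\ker D_{\mathbf u}E_t,\qquad 1\le t\le n-1.$$

*Proof.* Since $E_{n_*}$ factors through $T$, the map $T$ is a submersion somewhere, and hence on an open dense set by (F1). The same holds for every $E_i:X\times U^i\to X$. Indeed, if it holds for $E_i$, then $E_i\times\mathrm{id}_U$ maps its regular set onto a nonempty open set, which meets the regular set of $T$. Thus $E_{i+1}$ is a submersion somewhere, and (F1) applies.

Fix $n>n_*$. For $i+k\le n$, the map $(x,\mathbf u)\mapsto(x_i,u_i,\dots,u_{i+k-1})$ is therefore open on an open dense set. So we can choose one trajectory along which every block of $k$ consecutive inputs acts with rank $r_k$, for every $k$.

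Let $A_t,B_t$ be the state and input derivatives of $T$ along this trajectory. Let $V_t^k$ be the space of first-order variations of $x_t$ produced by the preceding $k$ inputs. Then
$$\dim V_t^k=r_k,\qquad V_t^k\subseteq V_t^{k+1},\qquad V_{t+1}^{k+1}=A_tV_t^k+\operatorname{Im}B_t.$$
Hence $r_0,\dots,r_n$ is nondecreasing, and $r_{n-1}=r_n=d$. If $r_k=r_{k+1}$ and $k+2\le n$, then $V_{n-1}^k=V_{n-1}^{k+1}$, which gives $r_{k+1}=r_{k+2}$. The only value that can be repeated is therefore $d$. In particular, $r_1>0$ and $n_*\le d$.

Suppose that $\ker D_{\mathbf u}E_n\subseteq\ker D_{\mathbf u}E_t$. The map $D_{\mathbf u}E_n$ sends the larger kernel onto $V_n^{n-t}$, so $d=r_t+r_{n-t}$. On the other hand, $V_{n-1}^{n-1}$ is the sum of $V_{n-1}^{n-t}$ and a linear image of $V_{t-1}^{t-1}$, so $d\le r_{t-1}+r_{n-t}$. It follows that $r_{t-1}=r_t$, hence $r_t=d$ and $r_{n-t}=0$. This contradicts $r_1>0$. ∎

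Next we show that one free parameter suffices to write a message into all these states at once. Fix a sequence $(t_k,i_k)_{k\ge1}$ in which every element of $\{1,\dots,n-1\}\times\mathbb N$ occurs infinitely often. For $\omega\in\{0,1\}^{\mathbb N}$, define
$$C_t(\omega)=\{\xi\in\mathbb R:\ \lfloor k!\,\xi\rfloor\equiv\omega_{i_k}\ (\mathrm{mod}\ 2)\text{ for all large }k\text{ with }t_k=t\}.$$
For fixed $t$, these sets are pairwise disjoint. Fix also a Borel injection $\omega:X\times X\to\{0,1\}^{\mathbb N}$.

**Lemma IV.2.** *Let $O\subseteq X\times X$ be open. Let $f_1,\dots,f_{n-1}:O\times[0,1]\to\mathbb R$ be smooth, with $1/c\le|\partial_sf_t(\pi,s)|\le c$ for a constant $c$. Then there is a Borel map $s:O\to[0,1]$ such that $f_t(\pi,s(\pi))\in C_t(\omega(\pi))$ for all $\pi$ and $t$.*

*Proof.* Fix an integer $k_0\ge6c^2$ and set $I_{k_0}=[0,1]$. For each $\pi$ we construct nested closed intervals $I_k$ of length at least $1/(2c\,k!)$.

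For $k>k_0$, the image of $I_{k-1}$ under $k!f_{t_k}(\pi,\cdot)$ has length at least $k/(2c^2)\ge3$. It contains $[a,a+\frac12]$ for some integer $a$ with the parity of $\omega(\pi)_{i_k}$. Take the least such $a$, and let $I_k$ be the preimage of $[a,a+\frac12]$. Its length lies between $1/(2c\,k!)$ and $c/(2\,k!)$.

The intervals shrink to a point $s(\pi)$ with the required property. Their endpoints are Borel in $\pi$ by induction, so $s$ is Borel. ∎

We can now prove the first main result.

**Theorem IV.3.** *Assume (A), and let $n>n_*$; any $n>d$ will do. There are an open set $X_n\subseteq X$ of full measure and Borel maps $\kappa_0:X\times X\to U$ and $\kappa_1,\dots,\kappa_{n-1}:X\to U$ with the following property. For every $x\in X_n$ and almost every $y\in R_n^x$, the inputs*
$$u_0=\kappa_0(x,y),\qquad u_t=\kappa_t(x_t)\quad(1\le t\le n-1)$$
*steer $x$ to $y$.*

*Consequently, for each absolutely continuous $\mu^f$, one sequence of stochastic feedback laws gives $\mu_n=\mu^f$ for all absolutely continuous $\mu_0$ satisfying the hypothesis of Theorem III.1.*

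*Proof.* At the point given by Lemma IV.1, choose $w_t\in\ker D_{\mathbf u}E_n$ with $D_{\mathbf u}E_t\,w_t\ne0$. Choose a linear functional $\ell$ on $\mathbb R^L$ that is nonzero on these $n-1$ images. Let $G\subseteq X\times U^n$ be the set where $D_{\mathbf u}(E_n,\ell\circ E_t)$ has rank $d+1$ for all $1\le t\le n-1$.

By (F1), $G$ is open and has full measure, and so does its projection $X_n$ to $X$. Applying (F1) on $U^n$ shows that the slice $G_x$ has full measure for every $x\in X_n$.

The map $\Phi(x,\mathbf u)=(x,E_n(x,\mathbf u))$ is a submersion on $G$. At each point of $G$, the differentials of the functions $\ell\circ E_t$ are nonzero on $\ker D\Phi$. Some vector in this kernel therefore avoids the kernels of all of them. Take coordinates in which $\Phi$ is a projection, and a short segment in that direction. This gives a neighborhood $O$ of the image point and a smooth map $\sigma:O\times[0,1]\to G$ such that $\Phi(\sigma(\pi,s))=\pi$ and the functions $f_t=\ell\circ E_t\circ\sigma$ satisfy Lemma IV.2.

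Countably many such neighborhoods cover $\Phi(G)$. For $\pi=(x,y)\in\Phi(G)$, apply Lemma IV.2 in the first one containing $\pi$. We obtain a trajectory $(x_t(\pi),u_t(\pi))$ from $x$ to $y$, Borel in $\pi$, with
$$\ell(x_t(\pi))\in C_t(\omega(\pi)),\qquad 1\le t\le n-1.$$
Each map $\pi\mapsto x_t(\pi)$ is therefore injective. By (F2), the rule $\kappa_t(x_t(\pi))=u_t(\pi)$ defines a Borel map on a Borel set. Put $\kappa_0(\pi)=u_0(\pi)$, and extend all these maps by a constant.

It remains to show that, for $x\in X_n$, almost every $y\in R_n^x$ lies in $E_n(x,G_x)$. By Sard's theorem, almost every such $y$ is the image of a regular point of $E_n(x,\cdot)$. The regular points are covered by countably many coordinate boxes in which this map is a projection. In each box, almost every fiber meets $G_x$, by Fubini's theorem. This proves the first assertion.

For the second, let $K_0(x,\cdot)$ be the image of $\mu^f$ under $\kappa_0(x,\cdot)$, and let $K_t(x,\cdot)=\delta_{\kappa_t(x)}$ for $t\ge1$. ∎

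**Corollary IV.4.** *Assume (A). If $Q$ is $N$-controllable and $\mu^f$ is absolutely continuous and supported in $Q$, then Problem III.2 is solvable with horizon $N+1$. If $N>d$, it is solvable with horizon $N$.*

*Proof.* We have $n_*\le\min(N,d)$, and $R_n^x=Q$ for all $x\in Q$ and $n\ge N$. ∎

**Remark IV.5 (Nature of the feedback).** Only the first input is random, and the later laws depend on neither measure. These laws are merely Borel and need exact knowledge of the state. We make no claim of robustness to measurement error.

## V. THE EXCEPTIONAL HORIZON

In this section we address the horizon $n=n_*$. When the endpoints determine the trajectory, solvability is decided by the controllability determinant.

**Proposition V.1.** *Let $X,U$ be compact Riemannian manifolds and let $T$ be smooth. Suppose that $E_N(x,\cdot):U^N\to X$ is a diffeomorphism for every $x$, with absolute Jacobian $J(x,\mathbf u)$. Let $\mu^f$ have a positive density $f$. Then Problem III.2 with $Q=X$ and $n=N$ is solvable if and only if there are Borel functions $g_t\ge0$ such that*
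$$J(x,\mathbf u)=\prod_{t=0}^{N-1}g_t(x_t,u_t)\quad\text{almost everywhere}.\tag{3}$$

*Proof.* A feedback solves the problem exactly when, for almost every $x$, the input sequence has density $f(x_N)J(x,\mathbf u)$. By (F4), this density must equal $\prod_tk_t(x_t,u_t)$, where $k_t$ is the density of the absolutely continuous part of $K_t$. Absorbing $1/f(T(x_{N-1},u_{N-1}))$ into the last factor gives (3).

Conversely, put $h_N=f$ and $h_t(x)=\int g_t(x,u)h_{t+1}(T(x,u))\,du$. By (3), $h_0=1$ almost everywhere. Where $0<h_t(x)<\infty$, let $K_t(x,\cdot)$ have density $g_t(x,u)h_{t+1}(T(x,u))/h_t(x)$, and define it arbitrarily elsewhere. The condition $0<h_t(x_t)<\infty$ is almost surely preserved, and the product of these densities is $f(x_N)J$. ∎

For an example, let $N\ge2$, $\mathbb T=\mathbb R/2\pi\mathbb Z$, $X=\mathbb T^N$, $U=\mathbb T$, and
$$T(x,u)=\big(x^2,\dots,x^{N-1},\ x^N+\tfrac12\sin u,\ x^1+u\big).\tag{4}$$
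For $N=2$, only the last two components are present. The system satisfies (A), and each $T(\cdot,u)$ is a volume-preserving diffeomorphism.

**Theorem V.2.** *For each $N\ge2$ there is $\rho<1$ with the following property. For the product of $q\ge1$ copies of (4), the state space $Q=\mathbb T^{Nq}$ is $N$-controllable. If $\mu^f$ is uniform, then every feedback with horizon $n\le N$ satisfies $e(K)\ge1-\rho^q$.*

*Proof.* For $n<N$ the reachable sets are null, so $e(K)=1$. Let $n=N$, and first take $q=1$. Iterating (4) gives
$$E_N(x,\mathbf u)^i=x^i+u_{i-1}+\tfrac12\sin u_i,\qquad 1\le i\le N,$$
where $u_N$ means $u_0$. On $\mathbb R^N$, this function of $\mathbf u$ is a translation plus a periodic contraction, so it induces a bijection of the torus. Its Jacobian is
$$J(\mathbf u)=1-\left(-\tfrac12\right)^N\prod_{t=0}^{N-1}\cos u_t>0.$$
In particular, $X$ is $N$-controllable.

All integrals below use normalized Haar measure. Write $\alpha=u_0$ and $\beta=(u_1,\dots,u_{N-1})$. Let $\rho$ be the $L^2$ operator norm of the integral kernel $\sqrt{J(\alpha,\beta)}$. Its Hilbert–Schmidt norm is $1$, so $\rho=1$ would force it to have rank one. Then $J$ would be the product of its two marginals. Both marginals equal $1$ and $J\not\equiv1$, so $\rho<1$.

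Let $x_0$ have the uniform law $\lambda$. The endpoints $(x_0,x_N)$ correspond bijectively to $(z,\alpha,\beta)$, where $z=x_1$. In these coordinates $\lambda\otimes\mu^f$ has density $J(\alpha,\beta)$, because $T(\cdot,\alpha)$ preserves volume.

Since the feedback is memoryless, the conditional law of $\beta$ given $(z,\alpha)$ depends only on $z$. By (F4), the absolutely continuous part of the closed-loop law has a density $g(z,\alpha)h(z,\beta)$ with $\iint g\le1$ and $\int h(z,\beta)\,d\beta\le1$. By (2),
$$1-e(K)\le\iiint\min(gh,J)\le\iiint\sqrt{ghJ}\le\rho\int\Big(\int g\,d\alpha\Big)^{1/2}dz\le\rho.$$

For $q$ copies, the same argument applies to every feedback, including one that couples the copies. The kernel is now the $q$-th tensor power of $\sqrt J$, whose norm is $\rho^q$. ∎

**Remark V.3 (Origin of the obstruction).** From $x_1$, an agent can reach only a hypersurface at time $N$, and it must sample the conditional law of $\mu^f$ on that hypersurface. This law depends on the family of hypersurfaces within which one conditions, and that family depends on $x_0$. The obstruction is thus the Borel–Kolmogorov paradox, which does not arise on a finite state space.

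## VI. A SMOOTH SYSTEM THAT NEEDS $2N$ STEPS

In this section we show that Proposition III.3 is optimal without analyticity. We construct a directed graph, realize it as a smooth system, and then bound the error. Every short trajectory will pass through a state at which one relevant item is hidden in a large set, so that a memoryless controller must guess it.

### A. The Graph

Fix $N\ge2$ and $k\ge6$. Let $W=\{1,\dots,k^2\}$, let $Z$ be the family of $k$-subsets of $W$, and let $M$ be the family of $k^3$-subsets of $Z$. Note that $|Z|\ge k^k\ge k^6$.

A *letter* $\sigma$ consists of an element $w(\sigma)\in W$, a $(k-1)$-subset $C(\sigma)\subset W$ and a $(k^3-1)$-subset $D(\sigma)\subset Z$. Let $\Sigma$ be the set of all letters. For a word $a$, we write $a_{\le i}$ for its prefix of length $i$, $a_{\rm last}$ for its last letter, and $\hat a$ for the word with that letter deleted.

The vertex set $V$ consists of three kinds of vertices, each with two indices $\alpha,\beta$:

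- *ordinary vertices* $(a,z,b)$, where $z\in Z$ and $a,b$ are words with $|a|+|b|\le N$, with $(\alpha,\beta)=(|a|,|b|)$;
- *gates* $\zeta^\downarrow$ and $(w,m)^\downarrow$, where $\zeta\in Z$, $w\in W$ and $m\in M$, with $(\alpha,\beta)=(1,0)$;
- *gates* $\zeta^\uparrow$ and $(w,m)^\uparrow$, with $(\alpha,\beta)=(0,1)$.

Informally, $a$ is what remains of the origin and $b$ is the part of the destination already chosen.

Set $w^\downarrow(v)=w(a_1)$ if $v$ is ordinary with $|a|=1$, and $w^\downarrow((w,m)^\downarrow)=w$. Likewise set $w^\uparrow(v)=w(b_1)$ if $v$ is ordinary with $|b|=1$, and $w^\uparrow((w,m)^\uparrow)=w$. These functions are undefined elsewhere.

There are eight types of edges $v\to v'$, and parallel edges of different types are kept distinct. Ordinary endpoints are written $v=(a,z,b)$ and $v'=(a',z',b')$. In types 1–3, both endpoints are ordinary.

- **Type 0:** $\alpha(v)+\beta(v')\le1$.
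- **Type 1:** $|a|\ge2$, $a'=\hat a$, and either $b'$ is empty, or $|b'|=1$ and $w(a_{\rm last})\in z'$.
- **Type 2:** $|a|,|b'|\ge2$, $a'=\hat a$, $b=\widehat{b'}$ and $z'=z$.
- **Type 3:** $|b'|\ge2$, $b=\widehat{b'}$, and either $a$ is empty, or $|a|=1$ and $C(b'_{\rm last})\subset z$.
- **Type 4:** $v$ is ordinary with $|a|=2$, and either $v'=\zeta^\downarrow$ with $C(a_1)\subset\zeta$, or $v'=(w(a_1),m)^\downarrow$ with $D(a_1)\subset m$.
- **Type 5:** $v'=\zeta^\uparrow$ and $w^\downarrow(v)\in\zeta$; or $v=\zeta^\downarrow$, $v'=(w,m)^\uparrow$ and $\zeta\in m$.
- **Type 6:** $v=\zeta^\downarrow$ and $w^\uparrow(v')\in\zeta$; or $v=(w,m)^\downarrow$, $v'=\zeta^\uparrow$ and $\zeta\in m$.
- **Type 7:** $v'$ is ordinary with $|b'|=2$, and either $v=\zeta^\uparrow$ with $C(b'_1)\subset\zeta$, or $v=(w(b'_1),m)^\uparrow$ with $D(b'_1)\subset m$.

Edges with $\alpha(v)\ge2$ have type 1, 2 or 4 and lower $\alpha$ by one. Edges with $\beta(v')\ge2$ have type 2, 3 or 7 and raise $\beta$ by one. Edges with $\alpha(v)=\beta(v')=1$ have type 5 or 6. Fix $z_0\in Z$ and let $o=(\emptyset,z_0,\emptyset)$.

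**Lemma VI.1.** *From any $v$ to any $v'$ there is a walk of exactly $N$ edges whose first edge has type 0, 1, 4 or 5 and whose last edge has type 0, 3, 6 or 7.*

*Proof.* Put $\alpha=\alpha(v)$, $\beta=\beta(v')$ and $j=\alpha+\beta-N$. When they exist, let $a$ be the first word of $v$ and $b$ the second word of $v'$. To *descend* is to follow type 1 edges from $v$ through vertices $(a_{\le i},z_0,\emptyset)$. To *ascend* is to follow type 3 edges through vertices $(\emptyset,z_0,b_{\le i})$, ending at $v'$.

If $j\le0$, descend $\max(\alpha-1,0)$ edges at the start and ascend $\max(\beta-1,0)$ edges at the end. At least one edge remains, and at least two remain if $\alpha,\beta\ge1$. Fill the gap with type 0 edges, passing through $o$ and using its loop as needed.

If $j\ge2$, choose $z\supseteq C(b_j)\cup\{w(a_j)\}$. Descend $\alpha-j$ edges, then pass through
$$(a_{\le j-1},z,b_{\le1}),\ \dots,\ (a_{\le1},z,b_{\le j-1})$$
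to a vertex with second word $b_{\le j}$, which takes $j$ edges. Then ascend $\beta-j$ edges.

If $j=1$ and $\beta\ge2$, descend $\alpha-1$ edges to a vertex $v_1$. If $v_1=\zeta^\downarrow$, go to $(w(b_1),m)^\uparrow$ with $m\supseteq D(b_1)\cup\{\zeta\}$. Otherwise go to $\zeta^\uparrow$ with $\zeta\supseteq C(b_1)\cup\{w^\downarrow(v_1)\}$. Take a type 7 edge and ascend $\beta-2$ edges.

If $j=1$ and $\beta=1$, then $\alpha=N$. Descend $N-2$ edges. If $v'=\zeta^\uparrow$, reach it through $(w(a_1),m)^\downarrow$ with $m\supseteq D(a_1)\cup\{\zeta\}$. Otherwise reach it through $\zeta^\downarrow$ with $\zeta\supseteq C(a_1)\cup\{w^\uparrow(v')\}$. ∎

### B. The System

Let $\Delta\subset\mathbb R^V$ be the probability simplex, with vertices $\mathbf e_v$. Set $Q=\Delta\times[0,1]$, let $X$ be its affine hull, and write states as $(\xi,p)$. The simplex is covered by the polytopes
$$\Delta_v=\{\xi\in\Delta:\xi(v)\ge\tfrac23\},\qquad\Delta_*=\{\xi\in\Delta:\xi(v)\le\tfrac23\text{ for all }v\}.$$
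Define a linear map by $F\mathbf e_v=\mathbf e_{v^\circ}$, where $v^\circ=(\hat a,z_0,\emptyset)$ if $v$ has a first word $a$ with $|a|\ge2$, and $v^\circ=o$ otherwise. Then $v\to v^\circ$ is an edge, and $v^\circ$ is ordinary with $\beta(v^\circ)=0$.

A *command* $c$ is an edge $v\to v'$ together with a landing set $Y_c$, as follows.

| Edge type | Landing set $Y_c$ | Action on $p$ |
|---|---|---|
| 0 | $\Delta_{v'}$ or $\Delta_*$ | writes |
| 1, 4, 5 | $\{\mathbf e_{v'}\}$ | writes |
| 2 | $\{\mathbf e_{v'}\}$ | holds |
| 3, 6, 7 | $\Delta_{v'}$ | holds |

For each command, choose a smooth function $\chi_c$ of $\xi(v)$ with values in $[0,1]$. If $\beta(v')\le1$, it equals $0$ for $\xi(v)\le1/(2|V|)$ and $1$ for $\xi(v)\ge1/|V|$. If $\beta(v')\ge2$, it equals $0$ for $\xi(v)\le\frac23$ and $1$ at $\xi(v)=1$.

The input is $u=(r,q,\eta)\in U=[0,1]\times[0,1]\times[0,1]^l$. For large $l$, iterated convex combinations give polynomial surjections $y_c:[0,1]^l\to Y_c$. Choose smooth functions $\theta_c:[0,1]\to[0,1]$ with disjoint supports, each attaining the value $1$. Choose also smooth $\varphi_1,\varphi_2:[0,1]\to[0,1]$ that fix $0$ and $1$, with $\varphi_1=1$ wherever $\varphi_2>0$. With $s_c=\theta_c(r)\chi_c(\xi)$, define
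$$
\begin{aligned}
T((\xi,p),u)=(F\xi,0)&+\sum_{c\text{ writes}}\big(\varphi_1(s_c)(y_c(\eta)-F\xi),\ \varphi_2(s_c)\,q\big)\\
&+\sum_{c\text{ holds}}\big(\varphi_2(s_c)(y_c(\eta)-F\xi),\ \varphi_1(s_c)\,p\big).
\end{aligned}\tag{5}
$$

This map is $C^\infty$. At most one $s_c$ is positive, and we say that this command is *used*. The choice of $\varphi_1,\varphi_2$ has two consequences.

- **(W)** If a writing command produces $p\ne0$, the new $\xi$ lies in $Y_c$.
- **(H)** If a holding command produces a point other than $F\xi$, it leaves $p$ unchanged.

**Lemma VI.2.** *The set $Q$ is $N$-controllable for (5).*

*Proof.* Invariance follows from convexity. To steer $(\xi,p)$ to $(\xi',p')$, choose $v$ with $\xi(v)\ge1/|V|$. Choose $v'$ with $\xi'\in\Delta_{v'}$ if possible. Otherwise $\xi'\in\Delta_*$, and we take $v'=o$.

Follow the walk of Lemma VI.1 with $s_c=1$ and $q=p'$, landing on vertices of $\Delta$ until the last step. The head of the first edge has $\beta\le1$, so $\chi_c(\xi)=1$. That command writes $p'$, and the later ones write or hold it. The last command can land at $\xi'$, since its edge has type 0 when $v'=o$. ∎

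### C. The Lower Bound

For $a,b\in\Sigma^N$, define
$$S_a=\Big\{(\xi,p)\in Q:\ \xi(a,z_0,\emptyset)>1-\tfrac1{2|V|}\Big\},\qquad B_b=\Big\{(\xi,p)\in Q:\ \xi(\emptyset,z_0,b)>\tfrac23,\ p>0\Big\}.$$
Let $\lambda$ and $\mu^f$ be uniform on $\bigcup_aS_a$ and $\bigcup_bB_b$, respectively. Under $\lambda\otimes\mu^f$, the words $a,b$ and the terminal value of $p$ are independent and uniform.

**Lemma VI.3.** *Suppose that a trajectory goes from $S_a$ to $B_b$ in $n\le2N-1$ steps. Then $n\ge N$. Moreover, with $j=2N-n$, there is a row of the following table for which $x_\tau=(\mathbf e_v,p_n)$ and $H\supseteq H_0\cup\{h\}$.*

| Case | $\tau$ | $v$ | $h$ | $H_0$ |
|---|---|---|---|---|
| (i) $j\ge2$ | $N-j+1$ | $(a_{\le j-1},H,b_{\le1})$ | $w(a_j)$ | $C(b_j)$ |
| (ii) $j=1$ | $N$ | $H^\uparrow$ | $w(a_1)$ | $C(b_1)$ |
| (iii) $j=1$ | $N-1$ | $H^\downarrow$ | $w(b_1)$ | $C(a_1)$ |
| (iv) $j=1$ | $N$ | $(w(b_1),H)^\uparrow$ | $\zeta\supset C(a_1)$ | $D(b_1)$ |
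| (v) $j=1$ | $N-1$ | $(w(a_1),H)^\downarrow$ | $\zeta\supset C(b_1)$ | $D(a_1)$ |

*In (iv) and (v), $\zeta\in Z$ labels the other end of the edge used at time $N-1$.*

*Proof.* We first work forward. Let $V_t$ be the set of endpoints of walks of $t$ edges from $(a,z_0,\emptyset)$. For $t\le N-1$, its vertices have $\alpha=N-t$. The ordinary ones have first word $a_{\le N-t}$, and the gates satisfy the type 4 condition for $a_1$. We claim that
$$\xi_t(V\setminus V_t)<\frac1{2|V|},\qquad 0\le t\le N-1.\tag{6}$$
This holds at $t=0$. Whenever it holds, a command used at time $t$ has its tail in $V_t$. If $t\le N-2$, that command has type 1, 2 or 4, so it lands at a vertex in $V_{t+1}$. Since $F$ also maps $V_t$ into $V_{t+1}$, (6) follows by induction.

We next work backward. Call $v$ *dominant* at time $t$ if $\xi_t(v)>\frac23$. Suppose that $v'$ is dominant at time $t+1$ and $\beta(v')\ge1$. Since $F\xi_t$ gives $v'$ no mass, a command with head $v'$ was used at time $t$. If $\beta(v')\ge2$, then the tail of this command was dominant at time $t$, and $p_{t+1}=p_t$ by (H).

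Start from the vertex $(\emptyset,z_0,b)$, which is dominant at time $n$. The dominant vertex at time $0$ has $\beta=0$, so $n\ge N$. Put $t_1=n-N+1=N-j+1$. We obtain a walk of used edges
$$v_{t_1-1}\to v_{t_1}\to\dots\to v_n,\qquad\beta(v_{t_1})=1,\qquad p_{t_1}=p_n\ne0.$$
From $v_{t_1}$ on, the second words of ordinary vertices are prefixes of $b$. If $v_{t_1}$ is a gate, it satisfies the type 7 condition for $b_1$. By (6), $v_{t_1-1}\in V_{N-j}$, so this vertex has $\alpha=j$.

If $j\ge2$, the first edge has type 1. Thus $v_{t_1}=(a_{\le j-1},H,b_{\le1})$ with $w(a_j)\in H$, and (W) gives $\xi_{t_1}=\mathbf e_{v_{t_1}}$. The next $j-2$ edges have type 2 and preserve $H$. The following edge has type 3 and requires $C(b_j)\subset H$. This is (i).

If $j=1$, the first edge has type 5 or 6. Type 5 gives (ii) or (iv), again by (W). For type 6, (H) gives $p_{N-1}=p_n\ne0$. The tail $v_{N-1}$ is a gate with positive mass at time $N-1$, while $F\xi_{N-2}$ gives gates no mass. By (6), the command at time $N-2$ must then be a type 4 edge into this gate. Now (W) gives $\xi_{N-1}=\mathbf e_{v_{N-1}}$, and we obtain (iii) or (v). ∎

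**Theorem VI.4.** *For every $N\ge2$ and $\varepsilon>0$ there are a $C^\infty$ system on a Euclidean space with a cube as input set, an $N$-controllable convex polytope $Q$, and an absolutely continuous $\mu^f$ on $Q$, such that every feedback with horizon $n\le2N-1$ satisfies $e(K)\ge1-\varepsilon$. The dimensions depend on $N$ and $\varepsilon$.*

*Proof.* Use system (5), with $k$ so large that $\delta=k^{-1/2}$ satisfies $12\delta\le\varepsilon$. Fix $K$ and let $x_0\sim\lambda$. If $n<N$, Lemma VI.3 gives $e(K)=1$. Otherwise, at most four rows of the table apply.

Fix one of these rows. The set $H$ is read from $x_\tau$, and $H\setminus H_0$ has a single element. Consider this element and $h$. One of them is a function of $x_\tau$ and the past $(x_0,u_0,\dots,u_{\tau-1})$. The other is a function of $x_\tau$ and the future $(u_\tau,\dots,u_{n-1},x_n)$. Call them $g^-$ and $g^+$, and give them fixed values where they are undefined. Since the feedback is memoryless, they are conditionally independent given $x_\tau$.

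Fix a Borel version of the conditional law of $g^-$. Call a value *heavy* for $x_\tau$ if its conditional probability exceeds $\delta$. Each state has at most $1/\delta$ heavy values, and conditional independence gives
$$\Pr\{g^-=g^+\text{ and this value is not heavy}\}\le\delta.\tag{7}$$

Call $(a,b,p)$ *exceptional* for the row if some $h$ allowed by the table either belongs to $H_0$, or is heavy for $(\mathbf e_v,p)$ with $H=H_0\cup\{h\}$. If a trajectory realizes the row and $(a,b,p_n)$ is not exceptional, then the event in (7) occurs.

We now bound the probability that a uniform triple is exceptional. In rows (i)–(iii), $h$ and $H_0$ are uniform and independent of each other. They are also independent of $p$ and of the words appearing in $v$. The probability that $h\in H_0$ is less than $1/k$. Given $h\notin H_0$ and $(v,p)$, the element $h$ is uniform on the $k$ elements of $H$. The probability is therefore at most
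$$\frac1k+\frac1{\delta k}\le2\delta.$$

In rows (iv) and (v), at most $k^2$ values of $h$ are allowed. One chosen uniformly among them is uniform on $Z$, and is independent of the letter that determines $H_0$ and the first entry of $v$. The same calculation, multiplied by $k^2$, gives the bound
$$k^2\Big(\frac{k^3}{|Z|}+\frac1{\delta k^3}\Big)\le2\delta.$$

Let $\mathcal A$ be the set of endpoint pairs in $\bigcup_{a,b}S_a\times B_b$ whose triple is exceptional for no applicable row. Then $(\lambda\otimes\mu^f)(\mathcal A)\ge1-8\delta$. By Lemma VI.3 and (7), the closed-loop probability of $\mathcal A$ is at most $4\delta$. Inequality (2) gives $e(K)\ge1-12\delta$. ∎

Combining Corollary IV.4 with Theorem V.2, and Proposition III.3 with Theorem VI.4, gives the sharp horizons.

**Corollary VI.5.** *Let $N\ge2$. Consider the least horizon at which Problem III.2 is solvable. Its maximum over all $N$-controllable sets and absolutely continuous targets on them is $N+1$ for systems satisfying (A). It is $2N$ for $C^\infty$ systems, even with a Euclidean state space and a box of inputs, and also for continuous systems.*

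## VII. CONCLUSIONS

We have determined how far the controllability theorem of [1] can be made independent of the initial density, for absolutely continuous targets and Borel feedback. For the analytic systems of assumption (A), at most one horizon is exceptional, and the worst-case delay is one step. For smooth systems, gathering the population at a point and redistributing it can be time-optimal, even when a total variation error close to one is accepted.

The smooth example has large dimension, and the sharp horizon for smooth systems of a fixed dimension remains open. It also remains open whether the bound $N+1$ for analytic systems can be attained by continuous feedback laws.
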